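# Assessing the Causes of Continuous Effects without Rank Preservation: Sharp Identification Rates for Many Interacting Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilities of causation of Pearl (1999) and the posterior causal effects of Lu et al. (2023) concern binary outcomes. Luo et al. (2024) extended posterior effects to a continuous outcome, and identified them by assuming that individuals keep their rank under every intervention. That assumption fixes the dependence between potential outcomes in advance. We show that, when the causes are many, the observed distribution nearly determines this dependence. Suppose that each of $p$ binary causes changes an individual's outcome by at most $1/p$, and that its effect is modified by a fixed set of fewer than $K$ other causes. The interactions may have any order and form, and may differ between individuals. Under sequential ignorability, the identified set for the joint law of any fixed number of potential outcomes has Wasserstein diameter $O\{(K/p)^{1/2}\}$. With bounded densities, the identified set for a posterior intervention effect has width $O(K/p)$. Both orders are attained for every $K$ and $p$, so uniform identification in the limit holds exactly when $K=o(p)$. We also treat causes that act through many mediators, without monotonicity, and give an estimator of posterior effects with a finite-sample guarantee.

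## 1 Introduction

Questions about the causes of effects lie on the counterfactual level of causal inference. A patient has hypertension after years of inactivity and poor diet, and we ask what this patient's blood pressure would have been without those exposures. The answer depends on the joint law of two potential outcomes. An experiment reveals only their marginal laws.

For a binary outcome, monotonicity identifies the probability of necessity (Pearl, 1999; Tian and Pearl, 2000) and the posterior effects of multiple causes (Lu et al., 2023). For a continuous outcome, Luo et al. (2024) use rank preservation (Heckman et al., 1997). This assumption cannot be refuted by the data, and it excludes any two individuals with equal observed causes and outcomes responding differently. Without such assumptions, one can compute sharp bounds (Chaoge et al., 2026; Zhou and Sun, 2026), but these are often wide, and even long chains of mediators need not close them (Dawid et al., 2024). Other routes to identification restrict the support of discrete potential outcomes (Koch and Imai, 2026) or combine several experiments (Wu and Mao, 2025).

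The work closest to ours concerns continuously varying causes. Hoderlein and Mammen (2007) show that the mean marginal effect of such a cause, given the outcome, is identified without rank preservation. If individual responses are linear, the law of the coefficients can be identified from infinitely many regressor values (Beran and Hall, 1992; Gaillac and Gautier, 2021). This fails for binary regressors (Hermann and Holzmann, 2021) and for functionally related regressors (Masten, 2018). Khalfin and Klebanov (1994) bound the distance between laws that share finitely many linear projections. None of these results covers finite changes in binary causes with nonparametric interactions.

In this paper, we show that a large number of causes can replace rank preservation. The law of $(Y_x,Y_{x'})$ is constrained by the outcome distributions at all other configurations of the causes. We determine the exact order of the ambiguity that remains, in terms of the size of single effects and the sparsity of effect modification. The main step is a randomized construction that extrapolates any admissible response function linearly from a set of mutually non-interacting causes. We then give identification equations for posterior effects, an estimator and two examples. All proofs appear in the supplementary material at the end.

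## 2 Notation and definitions

Let $X=(X_1,\ldots,X_p)$ be binary causes in topological order, and let $Y$ be a real outcome with potential outcomes $Y_x$, $x\in\{0,1\}^p$. The evidence $(x,\mathcal E)$ means $X=x$ and $Y\in\mathcal E$, for a Borel set $\mathcal E$ with $\mathrm{pr}(\mathcal E\mid x)>0$.

We use the estimands of Luo et al. (2024). The posterior intervention causal effect is
$$
\mathrm{PostICE}(Y_{x'}\mid x,\mathcal E)=E(Y_{x'}-Y\mid x,\mathcal E).
$$
For a given cause, write $X=(A_k,X_k,D_k)$ and $x=(a_k,x_k,d_k)$. Let $D_k(a_k,t)$ be the potential value of the later causes, and put $Y^{s,t}=Y_{a_k,s,D_k(a_k,t)}$. The posterior natural direct and indirect effects are
$$
\mathrm{PostNDE}=E(Y^{1,0}-Y^{0,0}\mid x,\mathcal E),\qquad
\mathrm{PostNIE}=E(Y^{1,1}-Y^{1,0}\mid x,\mathcal E).
$$
Their sum is the posterior total causal effect, PostTCE. For $\mathcal E=(c,\infty)$, we call $\mathrm{pr}(Y_{x'}\le c\mid x,\mathcal E)$ the probability of necessity.

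For a function $F$ on $\{0,1\}^p$, let $\Delta_kF(x)$ be its value with $x_k$ set to one minus its value with $x_k$ set to zero. Let $x\oplus J$ be $x$ with the coordinates in $J$ flipped. The 1-Wasserstein distance for the Euclidean norm is $W_1$. The symbol $C_q$ denotes a constant depending only on $q$, whose value may change between occurrences. Two models are *observationally equivalent* if they give the same law to $(X,Y)$.

## 3 Identifiability of posterior causal estimands and required assumptions

### 3.1 Assumptions

**Assumption 1 (Sequential ignorability).** We have $X_s=m_s(X_{1:s-1},\epsilon_s)$ for $s\le p$ and $Y=m_{p+1}(X,\epsilon_{p+1})$, with mutually independent errors of arbitrary dimension. Moreover, $E|Y|<\infty$ and $\mathrm{pr}(X=x)>0$ for all $x$.

Write $f=m_{p+1}(\cdot,\epsilon_{p+1})$ for the individual's response function, so that $Y_x=f(x)$. It is independent of $X$, and the law of $Y_x$ is that of $Y$ given $X=x$.

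**Assumption 2 (Bounded effects).** There are constants $b_k>0$ such that, almost surely, $|\Delta_kf(x)|\le b_k$ for all $k$ and $x$.

**Assumption 3 (Effect modification).** There is a nonrandom undirected graph $\Gamma$ on $\{1,\ldots,p\}$ such that, almost surely, each $\Delta_kf(x)$ depends on $x$ only through the neighbours of $k$.

The graph records which causes may modify each other's effects. It is distinct from the causal network among the causes, which is unrestricted. Let $N_k$ consist of $k$ and its neighbours, and define
$$
\beta=\sum_{k=1}^p b_k,\qquad \eta=\max_k\sum_{l\in N_k}b_l .
$$
Thus $\beta$ bounds the joint effect of all causes, and $\eta\le\beta$ bounds that of one neighbourhood. If $b_k=1/p$ and $|N_k|\le K$, then $\beta=1$ and $\eta\le K/p$. Single effects are then small, but joint effects and their variation between individuals can be of order one. Let $\mathcal F$ be the class of functions with the properties in Assumptions 2 and 3.

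These assumptions restrict individual responses, but they can be refuted. They imply that switching cause $k$ moves each conditional quantile of $Y$ by at most $b_k$. They also imply that $E(Y\mid X=x)$ has no interaction between nonadjacent causes.

If the configurations being compared agree on some causes, the assumptions are needed only on the subcube where those causes are held fixed, and $\beta$ and $\eta$ are computed there. The fixed causes may be strong and may modify every effect.

### 3.2 Identification of the joint law and of posterior intervention effects

The first lemma is a statement about functions on the cube.

**Lemma 1.** *Fix configurations $x^{(1)},\ldots,x^{(q)}$. There is a random design $(Z,I,\lambda)$, taking finitely many values and not depending on $f$, with the following properties.*

*(i) $Z\in\{0,1\}^p$, and $I$ is a set of at most $\beta/\eta$ pairwise nonadjacent causes.*

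*(ii) The weights $\lambda_k\in\mathbb R^q$, $k\in I$, satisfy $|\lambda_k|b_k\le 2q\eta$.*

*(iii) For every $f\in\mathcal F$, the vector*
$$
\hat f=f(Z)\mathbf 1+\sum_{k\in I}\lambda_k\{f(Z\oplus\{k\})-f(Z)\}
$$
*satisfies $E\{\hat f_j-f(x^{(j)})\}^2\le 13q^2\beta\eta$ for each $j$. This expectation is over the design.*

The construction begins with the sampling idea known as Maurey's empirical method (Pisier, 1981). We write a long difference as a sum of single-cause differences and sample some of them. The difficulty is that each sampled difference requires particular values of its modifiers, and all must be realized in one configuration $Z$. Imposing these values disturbs the other terms. Our design uses each new difference to correct the expected disturbance caused so far.

Since the causes in $I$ do not interact, every individual's response is exactly additive in them. This makes a smoothed version of the law of $\hat f$ observable.

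**Lemma 2.** *Suppose Assumptions 1–3 hold. Fix a value of the design in Lemma 1, and let $s=2q(\beta\eta)^{1/2}$. There are functions $\kappa_f:\mathbb R^q\to\mathbb C$, $f\in\mathcal F$, with*
$$
\int\kappa_f(y)\,dy=1,\qquad \int(1+|y|^2/s^2)\,|\kappa_f(y)|\,dy\le C_q,
$$
*such that $y\mapsto E\,\kappa_f(y-\hat f)$ is determined by the law of $(X,Y)$. This expectation is over individuals.*

We can now state the main result.

**Theorem 1.** *Consider two observationally equivalent models satisfying Assumptions 1–3 with the same $\Gamma$ and $(b_k)$. For any $x^{(1)},\ldots,x^{(q)}$, let $P$ and $\tilde P$ be the laws of $(Y_{x^{(1)}},\ldots,Y_{x^{(q)}})$ in the two models. Then*
$$
W_1(P,\tilde P)\le C_q(\beta\eta)^{1/2}.
$$
*If the densities of $Y$ given $X=x^{(j)}$ are bounded by $g$, then for every product of intervals $B$,*
$$
|P(B)-\tilde P(B)|\le C_q\,g\,(\beta\eta)^{1/2}.
$$

With $q=2$, the theorem controls the distribution of individual treatment effects and the probability of necessity. With $q=4$, it controls the distribution of individual synergy between two groups of causes. Individuals may reverse their order, and causes may help some and harm others.

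The graph need not be known. If the two models have different graphs, we apply the theorem to their union, whose $\eta$ is at most the sum of the two values.

A small average neighbourhood is also enough. Let $\sigma^2=\sum_kb_k\sum_{l\in N_k}b_l$. The causes with $\sum_{l\in N_k}b_l>\tau$ have total weight at most $\sigma^2/\tau$. Holding them at zero gives
$$
W_1(P,\tilde P)\le C_q\{(\beta\tau)^{1/2}+\sigma^2/\tau\}.
$$
Optimizing over $\tau$ gives $C_q(\beta\sigma^2)^{1/3}$. For $b_k=1/p$, the joint law is therefore identified in the limit whenever the proportion of interacting pairs tends to zero.

Posterior means are determined more precisely, and by an explicit formula. Fix $x$ and $x'$. For each $k$ with $x_k\ne x'_k$, obtain $x^{k-}$ from $x$ by setting $x_l$ to $x'_l$ for all neighbours $l<k$. Obtain $x^{k+}$ by also setting $x_k$ to $x'_k$. Let $H$ be an indefinite integral of the indicator of $\mathcal E$; for $\mathcal E=(c,\infty)$, take $H(y)=(y-c)_+$. Define
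$$
\Lambda(x,x')=\sum_{k:\,x_k\ne x'_k}\big[E\{H(Y)\mid X=x^{k+}\}-E\{H(Y)\mid X=x^{k-}\}\big].
$$

**Theorem 2.** *Under Assumptions 1–3,*
$$
\left|\mathrm{PostICE}(Y_{x'}\mid x,\mathcal E)-\frac{\Lambda(x,x')}{\mathrm{pr}(\mathcal E\mid x)}\right|
\le\frac{\beta\,\mathrm{pr}\{\mathrm{dist}(Y,\partial\mathcal E)\le\eta\mid x\}}{\mathrm{pr}(\mathcal E\mid x)}. \tag{1}
$$
*If $\mathcal E$ is a half-line and the density of $Y$ given $x$ is bounded by $g$, the right side is at most $2g\beta\eta/\mathrm{pr}(\mathcal E\mid x)$.*

When only cause $k$ is switched, we may take $\beta=\eta=b_k$, and (1) is a discrete counterpart of the result of Hoderlein and Mammen (2007). In this case the quantile coupling also moves $Y$ by at most $b_k$, so (1) applies to it too. Under the half-line and density conditions, the formula of Luo et al. (2024) for a single switch is thus within $4gb_k^2/\mathrm{pr}(\mathcal E\mid x)$ of the truth, whether or not ranks are preserved. For joint interventions its error can be of order one, as Example 1 shows.

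Neither rate can be improved.

**Theorem 3.** *Let $1\le K\le p$ and $b_k=1/p$. There are a graph with $|N_k|\le K$ and two observationally equivalent models satisfying Assumptions 1–3, with no interactions beyond pairwise ones and with conditional densities bounded by $1/4$. For $x=(0,\ldots,0)$, $x'=(1,\ldots,1)$ and $\mathcal E=(0,\infty)$, they satisfy $\mathrm{pr}(\mathcal E\mid x)=1/2$ and the following.*

*(i) $\mathrm{PostICE}(Y_{x'}\mid x,\mathcal E)$ is at least $K/(72p)$ in one model and at most $-K/(72p)$ in the other.*

*(ii) Both the $W_1$ distance between the laws of $(Y_x,Y_{x'})$ and the difference between the probabilities of necessity are at least $(K/p)^{1/2}/40$.*

Hence the worst-case diameters have exact orders $K/p$ and $(K/p)^{1/2}$. Interactions of unrestricted order cost only a constant factor more than pairwise interactions.

Outcome monotonicity would not improve these orders. Adding $p^{-1}\sum_kx_k$ to both response functions makes every effect nonnegative. It doubles $b_k$ and leaves the $W_1$ distance and the gap in (i) unchanged.

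### 3.3 Posterior effects of a specific cause in a causal network

An intervention on $X_k$ also changes later causes. Suppose first that the causes are monotone, meaning that each $m_s$, $s\le p$, is nondecreasing in the earlier causes. Then $\mathrm{pr}\{D_k(a_k,t)=d\mid x\}$ is identified for all $t$ and $d$ (Luo et al., 2024, Lemma 2).

**Corollary 1.** *Under Assumptions 1–3 and monotonicity among the causes, $E(Y^{s,t}-Y\mid x,\mathcal E)$ differs from the identified quantity*
$$
\sum_d\mathrm{pr}\{D_k(a_k,t)=d\mid x\}\,\frac{\Lambda\{x,(a_k,s,d)\}}{\mathrm{pr}(\mathcal E\mid x)}
$$
*by at most the right side of (1). The corresponding differences approximate PostNDE, PostNIE and PostTCE within twice that bound.*

Monotonicity can be dropped when the later causes are weakly dependent. Fix $(a_k,x_k)$ and let $t=1-x_k$. Let $v^2$ be the supremum of $\mathrm{var}\{F(D_k)\mid A_k=a_k,X_k=t\}$ over functions with $|\Delta_lF|\le b_l$ for all $l>k$. This number depends only on the observed law and the bounds. If the later causes are conditionally independent given $(a_k,t)$, the inequality of Efron and Stein (1981) gives $v^2\le\sum_lb_l^2/4\le\beta\eta/4$.

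**Corollary 2.** *For two models as in Theorem 1, let $\pi_x$ and $\tilde\pi_x$ be the laws of $(Y,Y_{X_k=t})$ given $X=x$. Then*
$$
E\{W_1(\pi_X,\tilde\pi_X)\mid A_k=a_k,X_k=x_k\}\le C_2(\beta\eta)^{1/2}+2^{3/2}v .
$$

Here $b_k$ bounds only the direct effect of $X_k$, so its total effect may be large. For instance, let a binary treatment act entirely through many conditionally independent mediators. By convexity of $W_1$, the joint law of its two potential outcomes is determined within a constant multiple of $(\beta\eta)^{1/2}$. Neither monotonicity nor rank preservation is used.

## 4 Estimation

With many causes, most configurations are never observed, so quantiles cannot be matched within each of them. We therefore consider coarser evidence $X\in\mathcal X$, and the target
$$
\theta=E(Y_{x'}-Y\mid X\in\mathcal X,\,Y>c).
$$
Suppose that $\Gamma$ and the law of $X$ are known, as they may be in a factorial experiment. Define
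$$
w(z)=\sum_{x\in\mathcal X}\frac{\mathrm{pr}(x)}{\mathrm{pr}(z)}\sum_{k:\,x_k\ne x'_k}\{\mathbb I(z=x^{k+})-\mathbb I(z=x^{k-})\}.
$$
From $n$ independent observations, indexed by $i$, compute
$$
\hat\omega=\frac1n\sum_i\mathbb I(X_i\in\mathcal X,\,Y_i>c),\qquad
\hat\theta=\frac1{n\hat\omega}\sum_iw(X_i)(Y_i-c)_+ .
$$

**Theorem 4.** *Suppose Assumptions 1–3 hold with $|N_k|\le K$. Suppose that the conditional densities of $Y$ are bounded by $g$, that $h^2=E(Y-c)_+^2<\infty$, and that $\mathrm{pr}(x)\le\gamma\,\mathrm{pr}(z)$ whenever $x$ and $z$ differ only within one set $N_k$. With probability at least $1-\alpha$, either $\hat\omega=0$ or*
$$
|\hat\theta-\theta|\le\frac1{\hat\omega}\left\{2g\beta\eta+\frac{p\,2^K\gamma h+\beta}{(\alpha n)^{1/2}}\right\}.
$$

Let $b_k=1/p$, let $K,\gamma,g,h$ be bounded, and let the evidence have probability bounded away from zero. Then $\hat\theta$ is consistent as $p\to\infty$ and $n/p^2\to\infty$. No configuration needs to be observed twice.

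## 5 Examples

### 5.1 Example 1: Rank preservation and binarization

Let $U$ and $V$ be independent and uniform on $(-1,1)$. For $p\ge2$, put
$$
Y_x=(1-\bar x)U+\bar xV,\qquad \bar x=p^{-1}\sum_kx_k .
$$
Take $x=(0,\ldots,0)$, $x'=(1,\ldots,1)$ and $\mathcal E=(0,\infty)$. The true posterior intervention effect is $E(V-U\mid U>0)=-1/2$.

The two marginal laws coincide, so rank preservation gives zero for every $p$. In contrast, $E(aU+tV)_+=a/4+t^2/(12a)$ for $0\le t\le a$, and the formula of Theorem 2 gives
$$
-\frac12+\frac1{6(p-1)} .
$$

The continuous measurement is essential. The indicator $\mathbb I(Y>0)$ is a fair coin at every configuration, exactly as in the model $Y_x\equiv U$. The probability of necessity is $1/2$ in the first model and zero in the second. Binarized data cannot separate these values for any $p$.

### 5.2 Example 2: Repeated exposures and overlapping pathways

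Let $X_k$ be exposure on day $k$. Suppose one day's exposure changes the final outcome by at most $1/p$ and is modified only by exposures within $L$ days. The joint law of the outcomes under constant exposure and no exposure is then determined within order $\{(2L+1)/p\}^{1/2}$.

The causes need not split into separate groups. Arrange them in a square array, and let each individual's response be a sum of arbitrary functions of the rows and of the columns, subject to $b_k=1/p$. Any two causes then interact directly or share a modifier. Nevertheless $K=2p^{1/2}-1$, and the joint law is determined within order $p^{-1/4}$.

## 6 Discussion

We have shown that the outcome distributions under many weak causes determine the dependence between potential outcomes, up to an error whose exact order is set by the sparsity of effect modification. For finite $p$ this is partial identification. Assumptions 2 and 3 remain substantive: they concern a chosen outcome scale, and they give no vanishing bound for a cause with a large direct effect.

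Theorem 1 concerns identification only. Its proof uses very large signed weights, and we have not shown that the whole joint law can be estimated at a useful rate. Theorem 3 is a worst-case statement, so particular dense graphs may allow better bounds. Characterizing those graphs, and treating vector outcomes, are open problems.

## Supplementary material

### S1 Proof of Lemma 1

For a cause $k$ and a configuration $y$, let $O_{k,y}z$ equal $y$ on $N_k$ and $z$ elsewhere. For every function $F$,
$$
\Delta_l(F\circ O_{k,y})(z)=\mathbb I(l\notin N_k)\,\Delta_lF(O_{k,y}z). \tag{2}
$$
Call $F$ *Lipschitz* if $|\Delta_lF|\le b_l$ for all $l$. In that case $F\circ O_{k,y}$ is Lipschitz, and $|F\circ O_{k,y}-F|\le\eta$. The function $d_j(z)=\sum_kb_k\mathbb I(z_k\ne x_k^{(j)})$ is Lipschitz.

Put $T=\lfloor\beta/\eta\rfloor-1$ and $\ell_n=\beta-n\eta$. For $1\le n\le T$, the number $\rho_n=2\eta/\ell_{n-1}$ lies in $(0,1]$. Also $\ell_T<2\eta$.

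We construct nonrandom probability measures $\mu_n^j$ on the cube, and random triples $(k_n,y_n,\lambda_n)$ with $\lambda_n\in\mathbb R^q$ and $|\lambda_n|b_{k_n}\le2q\eta$. Write $O_n=O_{k_n,y_n}$ and $\mu(F)=\int F\,d\mu$. The construction will satisfy, for every $j$ and $F$,
$$
\mu_n^j(d_j)\le\ell_n,\qquad
E\{\mu_{n-1}^j(F\circ O_n)+\lambda_n^j\Delta_{k_n}F(y_n)\}=\mu_n^j(F). \tag{3}
$$
Let $\mu_0^j$ be the point mass at the zero configuration, so that $\mu_0^j(d_j)\le\ell_0$. Suppose the measures $\mu_{n-1}^j$ have been defined.

*Step 1: sampling a difference.* Join each $z$ to $x^{(j)}$ by switching the differing coordinates one at a time, and average over $z\sim\mu_{n-1}^j$. This gives coefficients $c_j$, not depending on $F$, such that
$$
F(x^{(j)})-\mu_{n-1}^j(F)=\sum_{k,y}c_j(k,y)\Delta_kF(y),\qquad
\sum_{k,y}b_k|c_j(k,y)|\le\ell_{n-1}.
$$
Choose $(j,k,y)$ with probability $b_k|c_j(k,y)|/(q\ell_{n-1})$, and set
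$$
\lambda=2q\eta\,\mathrm{sign}\{c_j(k,y)\}\,e_j/b_k,
$$
where $e_j$ is the $j$th unit vector. With the remaining probability, set $\lambda=0$ and take any fixed $(k,y)$. Then, for every $j$ and $F$,
$$
E\{\lambda^j\Delta_kF(y)\}=\rho_n\{F(x^{(j)})-\mu_{n-1}^j(F)\}. \tag{4}
$$

*Step 2: allowing for the overwriting.* With $(k,y)$ drawn as in Step 1, the transition
$$
(k',y')\mapsto(k,O_{k',y'}y)
$$
defines a Markov chain on a finite set. Let $\pi$ be a stationary law, and put $MF=\int F\circ O_{k',y'}\,d\pi(k',y')$. Draw $(k',y')\sim\pi$ independently of $(k,y,\lambda)$, and set
$$
k_n=k,\qquad y_n=O_{k',y'}y,\qquad \lambda_n=\lambda\,\mathbb I(k\notin N_{k'}).
$$
By stationarity, $(k_n,y_n)\sim\pi$, so $E(F\circ O_n)=MF$. By (2),
$$
\lambda_n^j\Delta_{k_n}F(y_n)=\lambda^j\Delta_k(F\circ O_{k',y'})(y).
$$
By (4), the expectation of this quantity is $\rho_n\{MF(x^{(j)})-\mu_{n-1}^j(MF)\}$. The identity in (3) therefore holds with
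$$
\mu_n^j(F)=(1-\rho_n)\mu_{n-1}^j(MF)+\rho_nMF(x^{(j)}),
$$
which defines a probability measure. Since $Md_j\le d_j+\eta$ and $d_j(x^{(j)})=0$,
$$
\mu_n^j(d_j)\le(1-\rho_n)\ell_{n-1}+\eta=\ell_n .
$$
This completes the induction.

*Step 3: a backward martingale.* Draw the $T$ triples independently, and put $Z=O_T\cdots O_1(0)$. For $f\in\mathcal F$, let $f_n=f\circ O_T\circ\cdots\circ O_{n+1}$. Then $f_T=f$, $f_{n-1}=f_n\circ O_n$, and each $f_n$ is Lipschitz. Fix $j$ and define
$$
G_n=\mu_{n-1}^j(f_{n-1})+\lambda_n^j\Delta_{k_n}f_n(y_n)-\mu_n^j(f_n).
$$
This variable depends only on the triples with index at least $n$.

Condition on the triples with index above $n$, which fixes $f_n$. By (3), $G_n$ has conditional mean zero. It differs from the constant $\mu_{n-1}^j(f_n)-\mu_n^j(f_n)$ by at most $\eta+2q\eta$, so its conditional variance is at most $9q^2\eta^2$. The $G_n$ are thus orthogonal, and
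$$
\sum_{n=1}^TG_n=f(Z)+\sum_{n=1}^T\lambda_n^j\Delta_{k_n}f_n(y_n)-\mu_T^j(f)
$$
has mean zero and variance at most $9q^2\beta\eta$. Also $|\mu_T^j(f)-f(x^{(j)})|\le\mu_T^j(d_j)<2\eta$. Hence
$$
E\Big\{f(Z)+\sum_{n=1}^T\lambda_n^j\Delta_{k_n}f_n(y_n)-f(x^{(j)})\Big\}^2\le13q^2\beta\eta. \tag{5}
$$

*Step 4: all differences are taken at $Z$.* Call $n$ active if $k_n\notin N_{k_m}$ for all $m>n$. The causes $k_n$ with $n$ active are distinct and pairwise nonadjacent. Let $I$ be their set.

If $n$ is not active, (2) gives $\Delta_{k_n}f_n=0$. If $n$ is active, it gives
$$
\Delta_{k_n}f_n(y_n)=\Delta_{k_n}f(O_T\cdots O_{n+1}y_n).
$$
The argument on the right agrees with $Z$ on $N_{k_n}$. By Assumption 3, this difference equals $\Delta_{k_n}f(Z)$. Finally, $\Delta_kf(Z)=(1-2Z_k)\{f(Z\oplus\{k\})-f(Z)\}$. Assigning the weight $(1-2Z_{k_n})\lambda_n$ to each $k_n\in I$ turns (5) into (iii). Properties (i) and (ii) hold by construction. ∎

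### S2 Proof of Lemma 2

Write $\delta_k=f(Z\oplus\{k\})-f(Z)$. Since the causes in $I$ are nonadjacent,
$$
f(Z\oplus J)=f(Z)+\sum_{k\in J}\delta_k\qquad(J\subseteq I).
$$
For $\xi\in\mathbb R^q$ with $u=\sum_j\xi_j\ne0$, put $t_k=\xi\cdot\lambda_k/u$. Then
$$
\sum_{J\subseteq I}\prod_{k\in J}t_k\prod_{k\in I\setminus J}(1-t_k)\,e^{iuf(Z\oplus J)}
=e^{iuf(Z)}\prod_{k\in I}\{1+t_k(e^{iu\delta_k}-1)\}
=e^{i\xi\cdot\hat f}R_f(\xi), \tag{6}
$$
where
$$
R_f(\xi)=\prod_{k\in I}(1+\alpha_k)e^{-i\delta_k\xi\cdot\lambda_k},\qquad
\alpha_k=i\delta_k(\xi\cdot\lambda_k)\int_0^1e^{iru\delta_k}\,dr .
$$
The left side of (6) extrapolates a Bernoulli design to probabilities outside $[0,1]$. Polynomial extrapolation of this kind is used for mean effects under interference by Cortez et al. (2022).

The expectation of the left side involves only marginal laws of potential outcomes. Thus $E\{e^{i\xi\cdot\hat f}R_f(\xi)\}$ is determined by the observed law when $u\ne0$, and by continuity for all real $\xi$.

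The function $R_f$ is entire on $\mathbb C^q$, and $R_f(0)=1$. Lemma 1 gives
$$
\sum_{k\in I}|\lambda_k|^2b_k^2\le s^2,\qquad \sum_{k\in I}|\lambda_k|b_k^2\le s^2,\qquad b_k\le s .
$$
For complex $\xi$ with $|\xi|\le1/(qs)$, we have $|u|\le1/s$ and $|u\delta_k|\le1$. Therefore
$$
|\alpha_k|\le e|\lambda_k|b_k/s,\qquad
|\alpha_k-i\delta_k\xi\cdot\lambda_k|\le2|\lambda_k|b_k^2/s^2 .
$$
The inequality $|1+\alpha|^2\le\exp(2\,\mathrm{Re}\,\alpha+|\alpha|^2)$ now gives $|R_f(\xi)|\le\exp(e^2/2+2)$ on this ball.

Choose a smooth function $\chi$ supported in the real ball of radius $1/(2q)$, with $\chi(0)=1$. Define
$$
\kappa_f(y)=(2\pi)^{-q}\int e^{-i\xi\cdot y}\chi(s\xi)R_f(\xi)\,d\xi .
$$
Then $\int\kappa_f=1$. By Cauchy's estimates, the derivatives of $\xi\mapsto\chi(\xi)R_f(\xi/s)$ up to order $q+3$ are bounded by $C_q$. Integration by parts yields
$$
|\kappa_f(y)|\le C_qs^{-q}(1+|y|/s)^{-q-3},
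$$
which proves the moment bound. The integrable function $y\mapsto E\,\kappa_f(y-\hat f)$ has Fourier transform $\chi(s\xi)E\{e^{i\xi\cdot\hat f}R_f(\xi)\}$, so it is determined by the observed law. ∎

### S3 Proof of Theorem 1

Use the same design in both models. For $f\in\mathcal F$, let $f^*=(f(x^{(1)}),\ldots,f(x^{(q)}))$. Let $\nu_f$ be the complex measure whose density is $\kappa_f(y-\hat f)$ averaged over the design. Lemmas 1 and 2 give
$$
\nu_f(\mathbb R^q)=1,\qquad \int(1+|y-f^*|^2/s^2)\,|\nu_f|(dy)\le C_q. \tag{7}
$$
The average $E\nu_f$ over individuals is the same in the two models.

If $\varphi$ is bounded and 1-Lipschitz on $\mathbb R^q$, then (7) gives $|\int\varphi\,d\nu_f-\varphi(f^*)|\le C_qs$. Taking expectations in each model, we obtain $|\int\varphi\,dP-\int\varphi\,d\tilde P|\le C_qs$. Kantorovich–Rubinstein duality proves the first claim.

For the second, let $r$ be the smallest distance from a coordinate $f_j^*$ to a finite endpoint of the $j$th interval of $B$. The indicator of $B$ is constant on $\{y:|y-f^*|<r\}$. By (7),
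$$
|\nu_f(B)-\mathbb I(f^*\in B)|\le C_q\min(1,s^2/r^2).
$$
There are at most $2q$ endpoints. In either model, the density bound gives
$$
E\min(1,s^2/r^2)\le2qg\int_{\mathbb R}\min(1,s^2/t^2)\,dt=8qgs .
$$
The claim follows. ∎

### S4 Proofs of Theorem 2 and Corollary 1

Let $\delta_k=f(x^{k+})-f(x^{k-})$. By Assumption 3, this is the increment at cause $k$ along the path from $x$ to $x'$ that switches causes in increasing order. Hence $\sum_k\delta_k=f(x')-f(x)$.

Both $f(x^{k+})$ and $f(x^{k-})$ lie within $\eta$ of $f(x)$. The difference $H\{f(x^{k+})\}-H\{f(x^{k-})\}$ equals $\delta_k$ times a number in $[0,1]$. That number is $\mathbb I\{f(x)\in\mathcal E\}$ whenever $f(x)$ is farther than $\eta$ from $\partial\mathcal E$. Thus
$$
\big|H\{f(x^{k+})\}-H\{f(x^{k-})\}-\delta_k\mathbb I\{f(x)\in\mathcal E\}\big|
\le b_k\,\mathbb I[\mathrm{dist}\{f(x),\partial\mathcal E\}\le\eta].
$$
Summing over $k$, taking expectations and using the independence of $f$ and $X$ proves (1). For a half-line, the probability in its numerator is at most $2g\eta$.

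For the corollary, $f$ is independent of $(X,D_k(a_k,t))$. Given $X=x$, the event $Y\in\mathcal E$ depends only on $f$. Therefore
$$
E(Y^{s,t}-Y\mid x,\mathcal E)=\sum_d\mathrm{pr}\{D_k(a_k,t)=d\mid x\}\,\mathrm{PostICE}(Y_{a_k,s,d}\mid x,\mathcal E).
$$
Apply (1) to each term. ∎

### S5 Proof of Theorem 3

Choose $m=\lfloor p/K\rfloor\ge p/(2K)$ disjoint blocks of $K$ causes. Join two causes when they share a block, and let $z_i$ be the mean of a configuration over block $i$. Let $(U_i,V_i)$ be uniform on the unit circle and $U_0$ uniform on $(-2,2)$, all independently. With $\varepsilon=K/(3p)$, define
$$
f=U_0+\varepsilon\sum_{i=1}^m(1+z_i^2)U_i,\qquad
\tilde f=U_0+\varepsilon\sum_{i=1}^m\{(1-z_i^2)U_i+2z_iV_i\}.
$$
In both models, let the causes be independent fair coins.

The vector $(1-z^2,2z)$ has length $1+z^2$. By rotation invariance, $f$ and $\tilde f$ have the same law at every configuration, with density at most $1/4$. Each summand has derivative at most $2^{3/2}<3$ in absolute value with respect to $z_i$. Single effects are therefore at most $3\varepsilon/K=1/p$. Both functions are quadratic and satisfy Assumption 3.

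Let $S=\varepsilon\sum_{i=1}^mU_i$ and $S'=\varepsilon\sum_{i=1}^mV_i$. Then $|S|,|S'|\le1/3$, $E(SS')=0$, and
$$
E S^2=m\varepsilon^2/2\ge K/(36p).
$$
In both models $Y_x=U_0+S$. The individual effect $Q=Y_{x'}-Y_x$ is $S$ in the first and $2S'-S$ in the second.

Given the circle variables, $Y_x>0$ has probability $(2+S)/4$. Thus $\mathrm{pr}(\mathcal E\mid x)=1/2$, and the posterior intervention effect is $E(QS)/2$. This equals $ES^2/2$ in the first model and $-ES^2/2$ in the second, proving (i).

By rotation invariance, $2S'-S$ has the law of $5^{1/2}S$. Since $ES^4\le3(ES^2)^2$, Hölder's inequality gives
$$
E|S|\ge(ES^2/3)^{1/2}\ge\{K/(108p)\}^{1/2}.
$$
The test function $(y,y')\mapsto|y'-y|/2^{1/2}$ shows that the $W_1$ distance is at least $(5^{1/2}-1)E|S|/2^{1/2}$.

In each model $Q$ is symmetric, and both $S$ and $S+Q$ lie in $(-2,2)$. The probability of necessity is therefore
$$
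2\,\mathrm{pr}(-S<U_0\le-S-Q)=E|Q|/4 .
$$
The two values differ by $(5^{1/2}-1)E|S|/4$. Both lower bounds exceed $(K/p)^{1/2}/40$. ∎

### S6 Proof of Corollary 2

Work in either model, conditionally on $(A_k,X_k)=(a_k,x_k)$. The vector $D^*=D_k(a_k,t)$ is a function of $\epsilon_{k+1},\ldots,\epsilon_p$. It is independent of $(A_k,X_k,f)$ and has law $\mathrm{pr}(d\mid a_k,t)$.

Let $D'$ have the same law and be independent of all other variables. Conditioning on $f$ gives
$$
E|f(a_k,t,D^*)-f(a_k,t,D')|\le2^{1/2}v .
$$
Let $\pi'_x$ be the law of $(f(x),f(a_k,t,D'))$. Since $Y_{X_k=t}=f(a_k,t,D^*)$, this coupling shows that $E\,W_1(\pi_X,\pi'_X)\le2^{1/2}v$. The same holds in the other model.

The laws $\pi'_x$ and $\tilde\pi'_x$ are mixtures of the laws of $(Y_x,Y_{a_k,t,d})$, with the same observed weights. Theorem 1 and convexity give $W_1(\pi'_x,\tilde\pi'_x)\le C_2(\beta\eta)^{1/2}$. The triangle inequality completes the proof. ∎

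### S7 Proof of Theorem 4

Put $\psi=w(X)(Y-c)_+-\theta\,\mathbb I(X\in\mathcal X,Y>c)$. By the definition of $w$,
$$
E\{w(X)(Y-c)_+\}=\sum_{x\in\mathcal X}\mathrm{pr}(x)\Lambda(x,x').
$$
Theorem 2 therefore gives $|E\psi|\le2g\beta\eta$.

For fixed $z$ and $k$, any $x$ with $x^{k+}=z$ or $x^{k-}=z$ agrees with $z$ outside $N_k$. Each $k$ thus contributes to $w(z)$ a difference of two numbers in $[0,2^K\gamma]$, and $|w|\le p\,2^K\gamma$. Since $|\theta|\le\beta$, the standard deviation of $\psi$ is at most $p\,2^K\gamma h+\beta$.

When $\hat\omega>0$, the sample mean of $\psi$ equals $\hat\omega(\hat\theta-\theta)$. Chebyshev's inequality gives the result. ∎
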